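\documentclass[12pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\De}{\Delta_\varepsilon}
\newcommand{\ke}{\kappa_\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{center}
\large\bf OPTIMAL ERROR FLOOR AND ORACLE COMPLEXITY OF HIGHLY SMOOTH
ZEROTH-ORDER OPTIMIZATION UNDER THE PL CONDITION
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\small {\bf Abstract} -- We minimize a function on $\R^d$ with smoothness of order
$\beta\ge2$ under the Polyak--Lojasiewicz (PL) condition. Its values are corrupted by adversarial
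noise of level $\Delta$ and by stochastic noise of variance $\sigma^2$. Gasnikov, Lobanov and
Stonyakin obtained the error floor $d^2\Delta^{2(\beta-1)/\beta}$ for this problem. We prove that the
best floor attainable with $T$ oracle calls has order $(d\Delta^2/\log T)^{(\beta-1)/\beta}$, for
budgets ranging from polynomial to exponential in $d$. We also determine its dependence on the
smoothness and PL constants. For stochastic noise, we replace the condition number $\kappa$ in the
best known complexity bound by an effective condition number, which tends to one at high accuracy
if $\beta>2$. We show that this factor is necessary once $d$ exceeds a constant times its logarithm.
For $\beta=2$ the cost of stochastic noise is $\Theta(\kappa^3d^2\sigma^2/\eps^2)$ calls.}

\section{Introduction}

A black box supplies function values, and usually only inexact ones. If the errors are adversarial,
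averaging does not remove them, and a gradient-free method stalls at an \emph{error floor}.
Gasnikov, Lobanov and Stonyakin \cite{GLS} studied this floor for highly smooth, possibly nonconvex
functions satisfying the PL condition with constant $\mu$. Their main theorem shows that mini-batch
SGD with a kernel gradient approximation reaches the floor $O(d^2\Delta^{2(\beta-1)/\beta})$. They
suggest that the method is likely to be optimal in oracle complexity and in admissible noise.

Better gradient approximations \cite{ACPT,Loginov} have since lowered the power of $d$, and the
strongly convex case is now almost settled \cite{Loginov,Zhang}. For PL functions two gaps remain.
First, with stochastic noise the best upper bound \cite{ACPT} exceeds the strongly convex complexity
by the condition number $\kappa$. Strongly convex hard instances cannot tell whether this factor is
needed. Second, with adversarial noise the bounds of \cite{Loginov} on the admissible level differ
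by $\sqrt{\log T}$, and their impossibility result requires the target error to be small.

We close both gaps. The answer is expressed through one scale $\De$. It is the change of $f$ over
the distance on which a slope $\sqrt{\mu\eps}$ can be measured by finite differences. Halving an
error of order $\eps$ takes about $\ke=1+\eps/\De$ such measurements. We show that a method can pay
for the stochastic noise only $\ke$ times, and that no method can pay less often.

\begin{table}[ht]
\caption{Results under the PL condition, for $L_\beta=1$ and in the regime where $\De$ in
\eqref{eq:scales} is determined by the higher smoothness. Here
$T_\sigma=d^2\sigma^2(\mu\eps)^{-\beta/(\beta-1)}$, and $\ke\le1+\kappa$. The third row is obtained by
inserting the estimator of \cite{Loginov} into gradient descent.}
\label{tab}
\centering\small
\begin{tabular}{lcc}\toprule
 & Error floor ($\sigma=0$) & Calls due to stochastic noise\\\midrule
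\cite{GLS} & $O\big(\mu^{-1}d^2\Delta^{2(\beta-1)/\beta}\big)$ & $O(\kappa\, d^{2/(\beta-1)}T_\sigma)$\\
\cite{GLS} with \cite{ACPT} & $O\big(\mu^{-1}(d^2\Delta^2)^{(\beta-1)/\beta}\big)$ & $O(\kappa\, T_\sigma)$\\
via \cite{Loginov} & $O\big(\mu^{-1}(d\Delta^2)^{(\beta-1)/\beta}\big)$ & $O(\kappa\, T_\sigma)$\\
This work & $\Theta\big(\mu^{-1}(d\Delta^2/\log T)^{(\beta-1)/\beta}\big)$ & $\Theta(\ke T_\sigma)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Contribution}
\begin{itemize}
\item We find the minimax error floor under the PL condition, up to a factor depending only on
$\beta$ (Theorem~\ref{th:floor} and Table~\ref{tab}).
\item We give a method for mixed noise whose stochastic cost contains $\ke$ in place of $\kappa$
(Theorem~\ref{th:upper}). For $\beta>2$ and small $\eps$, this is the cost of the strongly convex
problem.
\item We construct nonconvex PL functions on which every randomized method pays the factor $\ke$
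(Theorem~\ref{th:lower}). Dimension of order $\log(2\ke)$ is enough.
\end{itemize}

\subsection{Paper organization}
Section~\ref{s:related} reviews earlier results, and Section~\ref{s:setup} fixes the model.
Section~\ref{s:method} contains the method and the error floor. Section~\ref{s:extended} treats mixed
noise and lower bounds. Sections~\ref{s:disc} and~\ref{s:concl} discuss and summarize the results.
All proofs are in the Appendix.

\section{Related Work}\label{s:related}

\paragraph{Polyak--Lojasiewicz condition.} Gradient descent converges linearly under this condition
\cite{Polyak}, and with biased gradients it converges to a floor \cite{AS}. For first-order oracles
and Lipschitz gradients, the factor $\kappa$ is necessary with exact \cite{YFL} and with stochastic
\cite{MKT} gradients. Those lower bounds do not capture the factor $d^2$ caused by noisy values.

\paragraph{Higher smoothness.} Kernel approximations go back to \cite{PT,BP}. Akhavan et al.\
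\cite{ACPT} obtained the error $\mu^{-1}(\kappa d^2/T)^{(\beta-1)/\beta}$ for PL functions. For
strongly convex functions, the same expression without $\kappa$ is minimax \cite{Loginov,Zhang}.
Loginov et al.\ \cite{Loginov} use high-order differences along a random orthonormal frame; see
also \cite{FW}. Their estimator is the case $k=1$ of ours. When $\ke$ is bounded, our hard instance
is the one in \cite{Loginov,Zhang}, and we claim no novelty for the lower bound in that case.

\paragraph{Adversarial noise.} Hiding a random direction behind bounded noise by concentration of
measure is an idea from convex optimization \cite{SV,RL}, also used in \cite{Loginov}. For convex
functions, error $O(d\Delta)$ is attainable with polynomially many calls \cite{BLNR}.

\paragraph{Variance reduction.} Our method tracks the gradient and refreshes it at random times, as
in PAGE \cite{PAGE} and in the Hessian-vector scheme of Arjevani et al.\ \cite{Arj}. We use the same
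kind of Lyapunov function as \cite{PAGE}. These works assume stronger oracles. We obtain the
increments from independently corrupted values by polynomial interpolation.

\paragraph{Hidden paths.} A descending path inside an ascending background is a classical source of
lower bounds for stationary points \cite{Vav,BM,HZ}. Recursive versions for exact oracles in fixed
dimension appear in \cite{Fixed1,Fixed2}. Our construction belongs to this family. It must in addition
satisfy a global PL inequality, have dimension-free derivative bounds, and reveal each new direction
only through a weak signal. We bound the information in that signal by the log-Sobolev argument of
Aras et al.\ \cite{Aras}.

\section{Setup}\label{s:setup}

The problem is to approximate $f^*=\min_{x\in\R^d}f(x)$, starting from the origin.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm and for the operator norm of a multilinear form. The
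letters $c,C$ denote positive constants that depend only on $\beta$ and may change from line to line.
Constants with subscripts are fixed within a proof. We write $A\asymp B$ if $cB\le A\le CB$.

\subsection{Assumptions on the objective function}
Let $\beta\ge2$, and let $\ell$ be the largest integer smaller than $\beta$. Let $\mathsf T_x$ be the
Taylor polynomial of $f$ of degree $\ell$ at $x$.

\begin{assumption}[Smoothness]\label{a:smooth}
The function $f$ is $\ell$ times differentiable, $\nabla f$ is $L$-Lipschitz, and
$|f(z)-\mathsf T_x(z)|\le L_\beta\|z-x\|^\beta$ for all $x,z\in\R^d$. If $\beta=2$, we take $L_\beta=L$.
\end{assumption}

\begin{assumption}[PL condition]\label{a:pl}
We have $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^*)$ for all $x$, and $f(0)-f^*\le F_0$.
\end{assumption}

This is the class of \cite{GLS} on $\R^d$. Put $\kappa=L/\mu\ge1$ and
\begin{equation}\label{eq:scales}
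h_\eps=\max\Big\{\frac{\sqrt{\mu\eps}}{L},\Big(\frac{\sqrt{\mu\eps}}{L_\beta}\Big)^{\frac1{\beta-1}}\Big\},
\qquad \De=\sqrt{\mu\eps}\,h_\eps,\qquad \ke=1+\frac{\eps}{\De}\le1+\kappa .
\end{equation}
The inverse of the increasing function $\eps\mapsto\De$ is
\[
\Phi(\nu)=\frac1\mu\min\Big\{L\nu,\ L_\beta^{2/\beta}\nu^{2(\beta-1)/\beta}\Big\}.
\]
For $s\ge1$ we have
\begin{equation}\label{eq:doubling}
\sqrt s\,\De\le\Delta_{s\eps}\le s\De,\qquad s\,\Phi(\nu)\le\Phi(s\nu)\le s^2\Phi(\nu).
\end{equation}

\subsection{Assumptions on the zero-order oracle}
\begin{assumption}[Noise]\label{a:noise}
A call at $x$ returns $f(x)+\delta+\xi$, where $|\delta|\le\Delta$. Conditionally on everything that
precedes the answer, $\xi$ has mean zero and variance at most $\sigma^2$.
\end{assumption}

Our upper bounds allow $\delta$ to be chosen adaptively. Our lower bounds use only a fixed function
$\delta(x)$, as in \cite{GLS}, or only independent Gaussian $\xi$. Methods may be randomized and
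adaptive, may query anywhere, and know all parameters.

\begin{definition}
The minimax error $\mathcal E(T)$ is the infimum, over methods with at most $T$ calls, of the worst
case of $\E f(\hat x)-f^*$ under Assumptions~\ref{a:smooth}--\ref{a:noise}. The complexity $T^*(\eps)$
is the least $T$ for which such a method guarantees $f(\hat x)-f^*\le\eps$ with probability at least
$3/4$.
\end{definition}

\section{Zero-Order Descent with Gradient Tracking}\label{s:method}

Fix weights $\omega_1,\dots,\omega_\ell$ such that $\sum_j\omega_j(p(j)-p(-j))=p'(0)$ for all
polynomials $p$ of degree at most $\ell$. They are found from a Vandermonde system. For a smoothing
parameter $\gamma>0$ put
\begin{equation}\label{eq:stencil}
\mathsf D f(x,e)=\frac1\gamma\sum_{j=1}^{\ell}\omega_j\big(f(x+j\gamma e)-f(x-j\gamma e)\big).
\end{equation}

\paragraph{Approximation of the gradient.} Let $1\le k\le d$. Split $\R^d$ into $\lceil d/k\rceil$
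orthogonal subspaces of dimension at most $k$. In each of them fix at most $5^k$ unit vectors which,
together with their negatives, form a $1/2$-net of its unit sphere. For $k=1$ take a single vector.
Apply one fresh uniformly random orthogonal matrix to all of these, and call the results $V_i$ and
$\mathcal N_i$. For $e\in\mathcal N_i$, let $y(e)$ be the average of $B$ evaluations of
\eqref{eq:stencil} through the oracle. Batch sizes are always rounded up to a positive integer. Define
\begin{equation}\label{eq:g}
\mathbf g_{k,B}(x)=\sum_iv_i,\qquad
v_i\in\arg\min_{v\in V_i}\ \max_{e\in\mathcal N_i}|y(e)-\ip ve| .
\end{equation}
Each $v_i$ solves a linear program. The adversary can shift each $v_i$ by only $O(\Delta/\gamma)$,
whatever the dimension of $V_i$. This reduces its total effect by a factor $\sqrt k$.

\paragraph{Approximation of a gradient increment.} Let $x'=x+sv$ with $\|v\|=1$ and $0\le s\le\gamma$.
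Let $Q_0,\dots,Q_\ell$ be the Lagrange basis polynomials for the nodes $0,\dots,\ell$. We estimate
$\nabla f(x')-\nabla f(x)$ by
\begin{equation}\label{eq:h}
\mathbf h_B(x,x')=\sum_{i=0}^{\ell}\big(Q_i(s/\gamma)-Q_i(0)\big)\,\mathbf g_{1,B}(x+i\gamma v).
\end{equation}
The coefficients are $O(s/\gamma)$, so a short step adds little noise.

Algorithm~\ref{alg} combines the two approximations. The small constant $c_0\in(0,1)$ is fixed in
Appendix~\ref{ap:upper}.

\begin{algorithm}[ht]
\caption{Zero-Order Descent with Gradient Tracking}\label{alg}
\begin{algorithmic}
\STATE {\bf Input:} accuracy $\eps$. Set $\hat x=0$ and $J=\max\{0,\lceil\log_2(F_0/\eps)\rceil\}$.
\FOR{$j=J-1$ {\bf down to} $0$}
\STATE $\eps_j=2^j\eps$, \ $a=\sqrt{\mu\eps_j}$, \ $\gamma=c_0h_{\eps_j}$, \
$B=d\sigma^2/(c_0^4\Delta_{\eps_j}^2)$
\STATE $k=\max\{1,\lceil d\Delta^2/(c_0^4\Delta_{\eps_j}^2)\rceil\}$, \
$\bar\alpha=\min\{1,\ 1/\kappa+\sqrt k\,a/(L\gamma)\}$
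\STATE $x_0=\hat x$, \ $g_0=\mathbf g_{k,5^kB}(x_0)$
\FOR{$t=0$ {\bf to} $\lceil8\kappa\rceil-1$}
\STATE $x_{t+1}=x_t-g_t/(2L)$, \ $s_t=\|x_{t+1}-x_t\|$, \ $\alpha_t=\min\{1,\bar\alpha(1+Ls_t/a)\}$
\STATE with probability $\alpha_t$ refresh: $g_{t+1}=\mathbf g_{k,5^kB}(x_{t+1})$
\STATE otherwise update: $g_{t+1}=g_t+\mathbf h_{\alpha_tB}(x_t,x_{t+1})$
\ENDFOR
\STATE $\hat x=x_{\lceil8\kappa\rceil}$
\ENDFOR
\STATE {\bf Return:} $\hat x$
\end{algorithmic}
\end{algorithm}

We first consider the oracle of \cite[Theorem 1]{GLS}, which has no stochastic noise.

\begin{theorem}\label{th:floor}
Let Assumptions~\ref{a:smooth}--\ref{a:noise} hold with $\sigma=0$ and $\Delta>0$. Put
$T_0=Cd\kappa\log(2+F_0/\Phi(\Delta))$.
\begin{itemize}
\item[(a)] For every $k\in\{1,\dots,d\}$, Algorithm~\ref{alg} with
$\eps=\Phi(c_0^{-2}\Delta\sqrt{d/k})$ makes at most $5^kT_0$ calls and satisfies
$\E f(\hat x)-f^*\le C\,\Phi(\Delta\sqrt{d/k})$.
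\item[(b)] If $\kappa\ge3$, $T_0^2\le T\le e^{cd}$ and $F_0\ge\Phi(\Delta\sqrt{d/\log T})$, then
\[
\mathcal E(T)\asymp\frac1\mu\min\bigg\{L\Big(\frac{d\Delta^2}{\log T}\Big)^{1/2},\
L_\beta^{2/\beta}\Big(\frac{d\Delta^2}{\log T}\Big)^{\frac{\beta-1}\beta}\bigg\}.
\]
\end{itemize}
\end{theorem}

Thus the factor $d^2$ of \cite{GLS} can be replaced by $(d/\log T)^{(\beta-1)/\beta}$, and by nothing
of smaller order. Part (b) does not ask $\Delta$ to be small in terms of $\mu$ and $L_\beta$. The
proof is in Appendix~\ref{ap:floor}.

\begin{remark}
For $\beta=2$ the floor is $\kappa\Delta\sqrt{d/\log T}$. When $\kappa\gg\sqrt{d\log T}$, it exceeds
the error $O(d\Delta)$ attainable on convex functions \cite{BLNR}. Hence convex examples cannot
prove (b).
\end{remark}

\section{Extended Analysis with Stochastic Noise}\label{s:extended}

\subsection{Upper bound for mixed noise}

\begin{theorem}\label{th:upper}
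Let Assumptions~\ref{a:smooth}--\ref{a:noise} hold, $0<\eps<F_0$ and $\Delta\le c_0^2\De$. Then
Algorithm~\ref{alg} makes $O(\kappa\log(2F_0/\eps))$ iterations and gives $\E f(\hat x)-f^*\le\eps$.
Its expected number of calls is at most
\begin{equation}\label{eq:upper}
C\exp\Big(\frac{Cd\Delta^2}{\De^2}\Big)
\Big(d\kappa\log\frac{2F_0}\eps+\ke\frac{d^2\sigma^2}{\De^2}\Big).
\end{equation}
If $\Delta\le c_0^2\De/8$, then $T^*(\eps)$ is also bounded by \eqref{eq:upper}.
\end{theorem}

For $\beta>2$ we have $\ke\le2$ as soon as $\eps\le\mu^{\beta/(\beta-2)}L_\beta^{-2/(\beta-2)}$. This
threshold involves neither $d$ nor $L$. Below it, the stochastic term improves on \cite{ACPT} by the
whole factor $\kappa$. The proof is in Appendix~\ref{ap:upper}.

\begin{remark}
The papers \cite{GLS,ACPT} allow pairs $(\xi_1,\xi_2)$ that are not centered but are independent of
the fresh random choices of the method. Our method uses values only through the differences in
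\eqref{eq:stencil}. If the two points of each difference are queried in random order, its noise
$\pm(\xi_1-\xi_2)$ is centered. So Theorem~\ref{th:upper} covers such noise when its conditional
second moments are at most $\sigma^2$.
\end{remark}

\subsection{Lower bound}

\begin{theorem}\label{th:lower}
Let $\kappa\ge3$, $F_0\ge C\eps$, $d\ge C\log(2\ke)$ and $\Delta\le\De$. Then
\[
T^*(\eps)\ge c\,\ke\Big(\exp\Big(\frac{cd\Delta^2}{\De^2}\Big)+\frac{d^2\sigma^2}{\De^2}\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{ap:lower}. Suppose in addition that $\Delta\le\De/\sqrt d$ and that the
stochastic term dominates in \eqref{eq:upper}. Then Theorems~\ref{th:upper} and~\ref{th:lower} give
\[
T^*(\eps)\asymp\ke\,d^2\sigma^2/\De^2 .
\]
If the first term attains the maximum in $h_\eps$, as it does for $\beta=2$, this has order
$\kappa^3d^2\sigma^2/\eps^2$. Otherwise it equals
\begin{equation}\label{eq:two}
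d^2\sigma^2\Bigg(\frac{L_\beta^{2/(\beta-1)}}{(\mu\eps)^{\beta/(\beta-1)}}
+\frac{L_\beta^{3/(\beta-1)}}{\mu\,(\mu\eps)^{(\beta+2)/(2\beta-2)}}\Bigg).
\end{equation}

\section{Discussion}\label{s:disc}

The first term of \eqref{eq:two} is the strongly convex complexity \cite{Loginov,Zhang}. The second
is the additional cost of assuming only the PL condition, and it dominates at moderate accuracy. So
the factor $\kappa$ in \cite{ACPT} is necessary for $\beta=2$, and it can be removed at high accuracy
for every $\beta>2$.

Adversarial noise up to $\De/\sqrt d$ changes \eqref{eq:upper} by a constant factor. Above this level
both bounds grow exponentially in $d\Delta^2/\De^2$, which explains the logarithm in
Theorem~\ref{th:floor}.

Some questions remain open. We do not show that the term $d\kappa\log(2F_0/\eps)$ is optimal. When
both noises are large, the upper bound multiplies their costs and the lower bound adds them. The
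lower bound does not cover $d<C\log(2\ke)$, and its constants are far from optimized. We do not treat
the two-point oracle $f(x,\xi)$ of \cite{GLS}.

\section{Conclusions}\label{s:concl}

We determined the error floor caused by adversarial noise, and the number of calls caused by
stochastic noise, for highly smooth PL functions. In the stated ranges both answers are sharp up to
constants depending only on $\beta$, and one method attains both.

\appendix

\section{Auxiliary Facts and Results}

\subsection{The uniform measure on a sphere}
We use the following standard facts \cite{Ledoux,Ball}. The unit sphere of $\R^p$ has a $1/2$-net
with at most $5^p$ points. Let $u$ be uniform on this sphere. If $G$ is $M$-Lipschitz, then
\begin{equation}\label{eq:conc}
\PP(|G(u)-\E G(u)|>s)\le2e^{-cps^2/M^2}.
\end{equation}
If $G$ is smooth and positive and $p\ge3$, the log-Sobolev inequality states that
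\begin{equation}\label{eq:lsi}
\E[G\log G]-\E G\,\log\E G\le\frac Cp\,\E\frac{\|\nabla G\|^2}{G}.
\end{equation}
For a unit vector $v$ and $0\le s<1$ we have $\PP(\ip uv\ge s)\le e^{-ps^2/2}$. The inequality
$\|u-y\|\le1/2$ implies $\ip u{y/\|y\|}\ge\sqrt3/2$. Hence, for $p=d-1\ge2$ and every $y$,
\begin{equation}\label{eq:cap}
\PP(\|u-y\|\le1/2)\le e^{-d/4}.
\end{equation}

\subsection{Change of measure}
For probability measures $\PP,\mathbb Q$ and an event $A$, the inequalities of Pinsker and Fano give
\begin{equation}\label{eq:info}
|\PP(A)-\mathbb Q(A)|\le\sqrt{\mathrm{KL}(\PP\|\mathbb Q)/2},\qquad
\PP(A)\le\frac{\mathrm{KL}(\PP\|\mathbb Q)+\log2}{\log(1/\mathbb Q(A))}.
\end{equation}

\subsection{Gradient of the Taylor remainder}
Assumption~\ref{a:smooth} implies
\begin{equation}\label{eq:taylor}
\|\nabla f(z)-\nabla\mathsf T_x(z)\|\le CL_\beta\|z-x\|^{\beta-1}.
\end{equation}
Indeed, let $r=\|z-x\|>0$ and $\|v\|=1$. The polynomial $p(s)=\mathsf T_z(z+sv)-\mathsf T_x(z+sv)$
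has degree at most $\ell$, and $|p|\le(1+2^\beta)L_\beta r^\beta$ on $[-r,r]$. Markov's polynomial
inequality gives $|p'(0)|\le\ell^2(1+2^\beta)L_\beta r^{\beta-1}$. Finally,
$p'(0)=\ip{\nabla f(z)-\nabla\mathsf T_x(z)}v$.

\section{Proof of Theorem~\ref{th:upper}}\label{ap:upper}

Put $b(\gamma)=\min\{L\gamma,L_\beta\gamma^{\beta-1}\}$. In the next two lemmas, expectations are
conditional on everything that precedes the approximation.

\subsection{Error of the gradient approximation}
\begin{lemma}\label{l:g}
The approximation \eqref{eq:g} uses at most $C5^kd(1+B)$ calls, and
\[
\E\|\mathbf g_{k,B}(x)-\nabla f(x)\|^2\le
C\Big(b(\gamma)^2+\frac{d\Delta^2}{k\gamma^2}+\frac{5^kd\sigma^2}{B\gamma^2}\Big).
\]
For $k=1$ the error is a sum $\mathbf b+\mathbf n$ of random vectors with
\begin{equation}\label{eq:split}
\E\|\mathbf b\|^2\le C\Big(b(\gamma)^2+\frac{d\Delta^2}{\gamma^2}\Big),\qquad
\E\mathbf n=0,\qquad\E\|\mathbf n\|^2\le\frac{Cd\sigma^2}{B\gamma^2}.
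\end{equation}
\end{lemma}

\begin{proof}
The number of calls is clear from the definition. Write
\[
y(e)-\ip{\nabla f(x)}e=R(e)+y_\delta(e)+y_\xi(e),\qquad R(e)=\mathsf Df(x,e)-\ip{\nabla f(x)}e,
\]
where $y_\delta$ and $y_\xi$ collect the two noises. We have $|y_\delta(e)|\le C\Delta/\gamma$. Given
the rotation, $y_\xi(e)$ is a sum of martingale differences with total variance at most
$C\sigma^2/(B\gamma^2)$.

The function $R$ is odd. It is the expression \eqref{eq:stencil} applied to $f-\mathsf T_x$, and also
to $f$ minus its linear approximation at $x$. By \eqref{eq:taylor} and the Lipschitz continuity of
$\nabla f$, it is $Cb(\gamma)$-Lipschitz on the unit ball. Each point of $\mathcal N_i$ is uniform on
the unit sphere of $\R^d$. So \eqref{eq:conc}, a union bound and integration of the tail give
\[
\E\max_{e\in\mathcal N_i}R(e)^2\le Ck\,b(\gamma)^2/d .
\]
Every $v\in V_i$ satisfies $\|v\|\le2\max_{e\in\mathcal N_i}|\ip ve|$. Let $\Pi_i$ be the orthogonal
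projection onto $V_i$. Since $\Pi_i\nabla f(x)$ is a candidate in \eqref{eq:g},
\[
\|v_i-\Pi_i\nabla f(x)\|\le4\max_{e\in\mathcal N_i}|y(e)-\ip{\nabla f(x)}e| .
\]
Square this, bound $\max_e y_\xi(e)^2$ by the sum over $e$, and add over the at most $2d/k$ subspaces.
This gives the first bound. For $k=1$ we have $\mathbf g_{1,B}=\sum_iy(e_i)e_i$ with an orthonormal
basis $(e_i)$, and we take $\mathbf n=\sum_iy_\xi(e_i)e_i$.
\end{proof}

\subsection{Error of the increment}
\begin{lemma}\label{l:h}
The approximation \eqref{eq:h} uses at most $Cd(1+B)$ calls, and
\[
\mathbf h_B(x,x')-\nabla f(x')+\nabla f(x)=\frac s\gamma(\mathbf b+\mathbf n),
\]
where $\mathbf b$ and $\mathbf n$ satisfy \eqref{eq:split}.
\end{lemma}

\begin{proof}
The coefficients in \eqref{eq:h} are at most $Cs/\gamma$ in absolute value. By Lemma~\ref{l:g}, it
remains to bound the interpolation error
\[
\sum_{i=0}^\ell\big(Q_i(s/\gamma)-Q_i(0)\big)\varphi(i\gamma)-\varphi(s)+\varphi(0),
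\qquad\varphi(t)=\nabla f(x+tv).
\]
This expression vanishes on polynomials of degree at most $\ell$. By \eqref{eq:taylor}, $\varphi(t)$
differs from such a polynomial by at most $CL_\beta t^{\beta-1}$. It differs from a constant by at
most $Lt$. As $s^{\beta-1}\le(s/\gamma)\gamma^{\beta-1}$, the interpolation error has norm at most
$C(s/\gamma)b(\gamma)$.
\end{proof}

\subsection{One stage}
Consider one pass of the outer loop and write $\eps$ for $\eps_j$. The condition on $\Delta$ ensures
$k\le d$. Put $r_t=f(x_t)-f^*$ and $e_t=g_t-\nabla f(x_t)$, and assume $\E r_0\le2\eps$. Let $\E_t$
be the expectation given the history up to the computation of $g_t$. This history determines
$x_{t+1}$, $s_t$ and $\alpha_t$.

By the choice of parameters, each of $b(\gamma)^2$, $d\Delta^2/(k\gamma^2)$ and
$d\sigma^2/(B\gamma^2)$ is at most $c_0^2a^2$. (The last one is absent if $\sigma=0$.) So a refresh
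has mean squared error at most $Cc_0^2a^2$.

An update can occur only if $\alpha_t<1$, and then $\sqrt k\,s_t/\gamma\le\alpha_t$. In particular
$s_t\le\gamma$. By Lemma~\ref{l:h}, an update gives $e_{t+1}=e_t+\mathbf n'+\mathbf b'$ with
\[
\E_t\mathbf n'=0,\qquad\E_t\|\mathbf n'\|^2\le Cc_0^2\alpha_ta^2,\qquad
\E_t\|\mathbf b'\|^2\le Cc_0^2\alpha_t^2a^2 .
\]
Apply $\|v+w\|^2\le(1+\alpha_t/2)\|v\|^2+(1+2/\alpha_t)\|w\|^2$ with $v=e_t+\mathbf n'$ and
$w=\mathbf b'$. Averaging over the choice between refresh and update, we get
\begin{equation}\label{eq:err}
\E_t\|e_{t+1}\|^2\le(1-\alpha_t/2)\|e_t\|^2+\zeta\alpha_ta^2,\qquad\E\|e_0\|^2\le\zeta a^2,
\end{equation}
where $\zeta=Cc_0^2$. Fix $c_0$ so that $\zeta\le1/100$.

The Lipschitz continuity of $\nabla f$ and the PL condition give
\[
r_{t+1}\le r_t-\frac{\|\nabla f(x_t)\|^2}{4L}-\frac L2s_t^2+\frac{\|e_t\|^2}{4L}
\le\Big(1-\frac1{2\kappa}\Big)r_t-\frac L2s_t^2+\frac{\|e_t\|^2}{4L}.
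\]
Let $W_t=r_t+\|e_t\|^2/(L\bar\alpha)$. We have $1/\kappa\le\bar\alpha\le\alpha_t$ and
$a^2/L=\eps/\kappa$. Moreover,
\[
\frac{\zeta\alpha_ta^2}{L\bar\alpha}\le\frac{\zeta a^2}L+\zeta as_t
\le\frac{2\zeta\eps}\kappa+\frac L4s_t^2 .
\]
Together with \eqref{eq:err}, this yields
\begin{equation}\label{eq:lyap}
\E_tW_{t+1}\le\Big(1-\frac1{4\kappa}\Big)W_t-\frac L4s_t^2+\frac{2\zeta\eps}\kappa,
\qquad\E W_0\le3\eps .
\end{equation}
For $N=\lceil8\kappa\rceil$ we obtain $\E r_N\le3e^{-2}\eps+8\zeta\eps\le\eps$.

Summing \eqref{eq:lyap} gives $\sum_{t<N}\E s_t^2\le C\eps/L$. By the Cauchy--Schwarz inequality,
$\sum_{t<N}\E[Ls_t/a]\le C\kappa$. Since $a/(\mu h_\eps)=\eps/\De$,
\[
\sum_{t<N}\E\alpha_t\le C\kappa\bar\alpha\le C\Big(1+\frac{\sqrt k\,a}{\mu\gamma}\Big)
\le C\sqrt k\,\ke .
\]
A refresh costs at most $C5^kd(1+5^kB)$ calls, and an update at most $Cd(1+\alpha_tB)$. Hence the
expected cost of the stage is at most $Ce^{Ck}(d\kappa+\ke d^2\sigma^2/\De^2)$. If $\sigma=0$, the
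cost is at most $C5^kd\kappa$ in every run.

\subsection{Convergence rate}
The first stage starts with error at most $F_0\le2\eps_{J-1}$. By induction, $\E f(\hat x)-f^*\le\eps$.
Every stage has $k\le1+Cd\Delta^2/\De^2$. By \eqref{eq:doubling}, the quantity
$\ke/\De^2=\De^{-2}+\eps\De^{-3}$ decreases by a factor of at least $\sqrt2$ when $\eps$ doubles.
Summing over the stages gives \eqref{eq:upper}.

To bound $T^*(\eps)$, run the method with accuracy $\eps/8$. Stop it if the number of calls would
exceed eight times the bound on its expectation. By Markov's inequality, the failure probability is
at most $1/8+1/8$. \qed

\section{Proof of Theorem~\ref{th:lower}}\label{ap:lower}

We first prove a lower bound for any family of functions that hides $n$ directions one after another.
We then construct such a family with PL constant of order $1/n$, and rescale it.

\subsection{Chains of hidden directions}
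Let $u=(u_1,\dots,u_n)$ range over $n$-tuples of unit vectors in $\R^{d-1}$. A family $\psi=\psi_u$ of
functions on $\R^d$ is a \emph{chain} if it has the following structure.
\begin{itemize}
\item[(H1)] For each $j$ there is a relation ``$x$ hits $j$'', determined by $x$ and $u_{\le j}$. For
fixed $x$ and $u_{<j}$, the vectors $u_j$ for which it holds are covered by two balls of radius $1/2$.
\item[(H2)] There are functions $\psi_j$ determined by $u_{\le j}$, and disjoint sets $Z_j$ determined
by $u_{<j}$, with $|\psi-\psi_j|\le Cn$. If $x\in Z_j$, or if $x$ hits no $i\ge j$, then
$\psi(x)=\psi_j(x)$.
\item[(H3)] The value $\psi_j(x)$ is smooth and $C$-Lipschitz in $u_j$. It does not depend on $u_j$ if
$x\notin Z_j$. For $j\ge2$, every point of $Z_j$ hits $j-1$.
\end{itemize}

\begin{lemma}\label{l:chain}
Let $\psi$ be a chain and $d\ge C\log(2n)$. Suppose that, for every $u$, a method with $T$ calls
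returns a point that hits $n$ with probability at least $3/4$.
\begin{itemize}
\item[(a)] If it does so for every fixed noise function with $|\delta(x)|\le\Delta$, where
$\Delta\le1$, then $T\ge cn\,e^{cd\Delta^2}$.
\item[(b)] If it does so under independent $\mathcal N(0,\sigma^2)$ noise, then $T\ge cn\,d^2\sigma^2$.
\end{itemize}
\end{lemma}

\begin{proof}
Draw the $u_j$ independently and uniformly. Let $\bar\psi_j$ be the mean of $\psi_j$ over $u_j$. Call
a point \emph{$j$-advanced} if it hits some $i\ge j$. By (H1) and \eqref{eq:cap}, a point that is
independent of $u_{\ge j}$ given $u_{<j}$ is $j$-advanced with probability at most $2ne^{-d/4}$. In
particular $T\ge1$.

With a small constant $c_1$, define
\[
\text{(a)}\ \ N_0=\lfloor e^{c_1d\Delta^2}/16\rfloor,\ N_1=0;\qquad
\text{(b)}\ \ N_0=\lfloor c_1d^2\sigma^2\rfloor,\ N_1=\lfloor c_1\sigma^2/n^2\rfloor .
\]
Append $N_1+1$ calls at the output point, so that there are $T'=T+N_1+1$ calls. We will show that
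$T'>n(N_0+1)/2$. Since $N_1\le(N_0+1)/4$, this gives $2T\ge T+1\ge n(N_0+1)/4$ and proves the lemma.
So assume that $T'\le n(N_0+1)/2$.

Let $\tau_j$ be the index of the $(N_1+1)$-th $j$-advanced query, or $\infty$ if there is none. Put
$\tau_0=0$, so that $\tau_0\le\tau_1\le\dots\le\tau_n$. Define
\[
A_j=\{\tau_j\le T',\ \tau_j-\tau_{j-1}\le N_0\}.
\]
If the output hits $n$, then $\tau_n\le T'$, and at least $n/2$ of the events $A_j$ occur. We claim
that $\PP(A_j)\le1/4$ for every $j$. By Markov's inequality the output then hits $n$ with probability
at most $1/2$, a contradiction.

Fix $j$. By (H3), at most $N_1$ queries before $\tau_{j-1}$ lie in $Z_j$. Therefore
\begin{equation}\label{eq:count}
\text{on $A_j$, at most $N_0+N_1$ queries before $\tau_j$ lie in $Z_j$.}
\end{equation}

\emph{Case (a).} Put $\delta(x)=\bar\psi_i(x)-\psi_i(x)$ if $x\in Z_i$ and this number is at most
$\Delta$ in absolute value. Put $\delta(x)=0$ otherwise. Consider a reference oracle that returns
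$\psi_i(x)+\delta(x)$ on $Z_i$ for $i<j$, and $\bar\psi_j(x)$ elsewhere. It is determined by $u_{<j}$.
It agrees with $\psi+\delta$ except at $j$-advanced points and at points of $Z_j$ with
$|\psi_j-\bar\psi_j|>\Delta$.

Run the method against both oracles with the same random seed. The queries coincide up to and
including the first exceptional one. By \eqref{eq:count}, $A_j$ implies that the reference run has a
$j$-advanced query, or that one of its first $N_0$ queries in $Z_j$ has $|\psi_j-\bar\psi_j|>\Delta$.
The reference run is independent of $u_{\ge j}$ given $u_{<j}$. By \eqref{eq:conc},
\[
\PP(A_j)\le2nT'e^{-d/4}+2N_0e^{-cd\Delta^2}\le1/4 .
\]
Here we took $c_1\le\min\{c,1/8\}$, and used $T'\le ne^{d/8}$ and $d\ge C\log(2n)$.

\emph{Case (b).} We use two auxiliary oracles, both with the same Gaussian noise. The first has mean
$\psi_j(x)$, except that from the $(N_0+N_1+1)$-th query in $Z_j$ onward it has mean $\bar\psi_j(x)$.
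The second has mean $\psi(x)$ at the first $N_1$ queries that are $j$-advanced, and otherwise acts
like the first. Let $\PP'$ and $\PP''$ be the corresponding joint laws of $u$, the seed and the
answers. Let $A=\{\tau_j\le T'\}$.

By (H2) and \eqref{eq:count}, on $A_j$ the true oracle and the second oracle give the same answers
before $\tau_j$. Hence $\PP(A_j)\le\PP''(A)$. The chain rule gives
$\mathrm{KL}(\PP''\|\PP')\le CN_1n^2/\sigma^2\le Cc_1$. For small $c_1$, \eqref{eq:info} yields
\[
\PP(A_j)\le\PP'(A)+1/8 .
\]

Now work under $\PP'$, conditionally on $u_{<j}$ and the seed. The vector $Y$ of answers has a density
$p(y\mid u_j)$ that does not involve $u_{>j}$. Its score is
\[
\nabla_{u_j}\log p(Y\mid u_j)=\sigma^{-2}\sum_t\xi_t\,\nabla_{u_j}\psi_j(x_t),
\]
where the sum runs over the first $N_0+N_1$ queries $x_t$ in $Z_j$. The terms are martingale
differences, so the second moment of the score is at most $C(N_0+N_1)/\sigma^2$. Apply \eqref{eq:lsi}
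to $G=p(y\mid\cdot)$ and integrate over $y$. This bounds the mutual information:
\[
I(u_j;Y\mid u_{<j},\text{seed})\le\frac{C(N_0+N_1)}{d\sigma^2}\le Cc_1d .
\]
Let $\mathbb Q$ be obtained from $\PP'$ by redrawing $u_{\ge j}$ independently of everything else. Then
$\mathrm{KL}(\PP'\|\mathbb Q)$ equals this mutual information. By Markov's inequality,
\[
\mathbb Q(A)\le\frac{2nT'e^{-d/4}}{N_1+1}\le n^2(d^2n^2+1)e^{-d/4}\le e^{-d/8}.
\]
So \eqref{eq:info} gives $\PP'(A)\le8(Cc_1d+\log2)/d\le1/8$. This proves the claim.
\end{proof}

\subsection{The hard function}
Write $x=(t,z)\in\R\times\R^{d-1}$. The function will decrease in $t$ along a hidden valley and
increase in $t$ outside it. The valley narrows to constant width at $n$ gates, and after each gate it
turns in a new random direction. With bounded curvature, a narrow valley must be shallow. We
therefore place each gate at the bottom of a family of nested terraces, which hold the depth gained
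so far.

\paragraph{Gates and blocks.} Let $\lambda=1000$, let $m\ge1$ be an integer, and put
\[
n=\lambda^{2m-2},\qquad D=\lambda^{2m+2},\qquad t_*=D/8 .
\]
In this appendix $k$ denotes a level. For $1\le j\le n$, let $k_j$ be the largest $k$ such that
$\lambda^{2k-2}$ divides $j$. Put $k_0=m+1$ and $w_j=\lambda^{k_j}$. Let
$\pi(j)=\lambda^{2k_j}\lfloor j/\lambda^{2k_j}\rfloor$, which is smaller than $j$ for $j\ge1$. Starting
from $t_0=0$ and $p_0=0$, define
\[
t_j=t_{j-1}+4w_j,\qquad p_j=p_{\pi(j)}+w_ju_j .
\]
The \emph{gates} are the indices $0,\dots,n-1$. For $1\le k\le m$, a \emph{block of level $k$} is a set
$I=\{i,\dots,i'\}$ of $\lambda^{2k-2}$ consecutive gates, with $i$ divisible by $\lambda^{2k-2}$. For
such a block,
\begin{equation}\label{eq:block}
w_i,\,w_{i'+1}\ge\lambda^k,\qquad\|p_j-p_i\|\le2\lambda^{k-1}\ \ (j\in I),\qquad
t_{i'}-t_i\le5\lambda^{2k-1}.
\end{equation}
The first bound is the definition of $k_j$. For the second, iterating $\pi$ leads from $j$ to $i$
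through indices of distinct levels below $k$. For the third, at most $\lambda^{2(k-k')}$ indices
$j\in(i,i']$ have $k_j=k'$, and $1\le k'<k$. Iterating $\pi$ from $j-1$ in the same way gives
$\|p_{j-1}-p_{\pi(j)}\|\le2w_j$. Hence $\|p_j-p_{j-1}\|\le3w_j$ for $1\le j\le n$.

\paragraph{The valley.} Fix smooth nondecreasing functions $H$ and $S$ as follows. We have $H=0$ on
$(-\infty,0]$ and $H=1$ on $[1,\infty)$. We have $S(s)\le s$, with equality for $s\le1/2$, and $S=1$
on $[3/2,\infty)$. Put $\chi(s)=1-H(s-1)$ and $\eta_j(s)=H(s)\,w_jS(s/w_j)$. Then
\begin{equation}\label{eq:eta}
0\le\eta_j(s)\le\min\{s,w_j\}\ \ (s\ge0),\qquad\eta_j(s)\ge\min\{s,w_j/2\}\ \ (s\ge1).
\end{equation}
The $t$-axis is covered by intervals of two kinds, on which we define $\eta(t)$ and $q(t)$.
\begin{itemize}
\item \emph{Opening $j$}, for $1\le j\le n$, is $[t_{j-1},t_{j-1}+2w_j]$, extended to $+\infty$ if
$j=n$. On it, $\eta(t)=\eta_j(t-t_{j-1})$ and $q(t)=p_{j-1}+\eta(t)(p_j-p_{j-1})/w_j$.
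\item \emph{Closing $j$}, for $0\le j<n$, is $[t_j-2w_j,t_j]$, extended to $-\infty$ if $j=0$. On it,
$\eta(t)=\eta_j(t_j-t)$ and $q(t)=p_j$.
\end{itemize}
Put
\[
\rho(t)=\frac{1+\eta(t)}{10},\qquad r=\|z-q(t)\|,\qquad\chi_*=\chi(r/\rho).
\]
The \emph{valley} is the set $\{r\le2\rho\}$, and its \emph{floor} is $\{r\le\rho\}$. The functions
$\rho$ and $q$ are smooth, because $\eta_j$ is flat at $0$ and constant near $2w_j$. Checking the
ranges $s\le1$, $1\le s\le w_j/2$ and $s\ge w_j/2$ separately gives
\begin{equation}\label{eq:rho}
|\rho^{(\nu)}|+\|q^{(\nu)}\|\le C\rho^{1-\nu},\qquad1\le\nu\le\ell+1 .
\end{equation}

\paragraph{The terraces.} Put $R_k=10\lambda^{k-1}=\lambda^k/100$. For a block $I=\{i,\dots,i'\}$ of
level $k$, let $o_I=t_i-\lambda^{2k}$ and
\[
\phi_I(t,z)=H\Big(2+\frac{4(t-t_i)}{\lambda^k}\Big)\,\chi\Big(\frac{t-t_{i'}}{\lambda^{k-1}}\Big)\,
\chi\Big(\frac{\|z-p_i\|}{R_k}\Big).
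\]
This function vanishes outside the \emph{tube}
\[
\mathcal T_I=[t_i-\lambda^k/2,\ t_{i'}+2\lambda^{k-1}]\times\{\|z-p_i\|\le2R_k\}.
\]
Let $I^+$ be the block of level $k+1$ containing $I$. For the single block of level $m$, put
$o_{I^+}=-D$. Let $\theta(t)=t_*\theta_0(t/t_*)$, where $\theta_0$ is a fixed smooth nondecreasing
function with $|\theta_0|\le4$, $\theta_0(s)=s$ for $|s|\le2$, and $\theta_0'(s)=0$ for $|s|\ge4$. Define
\begin{gather}
P=4(\theta(t)+D)-4\sum_I(o_I-o_{I^+})\phi_I,\qquad
U(z)=\big(1-\chi(\|z\|/R_{m+1})\big)\|z\|^2,\notag\\
\psi(t,z)=\Lambda(t)+\chi_*r^2+(1-\chi_*)P+U(z),\qquad\Lambda(t)=\frac{(t-t_*)^2}{2t_*}.\label{eq:psi}
\end{gather}
Below, $\partial_r$ is the derivative at fixed $t$ in the direction of $z-q(t)$.

\subsection{Geometry of the terraces}
\begin{lemma}\label{l:geom}
\begin{itemize}
\item[(a)] Everywhere, $0<P\le8D$ and $\|\nabla^\nu P\|\le C$ for $2\le\nu\le\ell+1$.
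\item[(b)] In the valley, $P\ge8\rho^2$ and $\|\nabla^\nu P\|\le C\rho^{2-\nu}$ for $0\le\nu\le\ell+1$.
\item[(c)] In the valley, $\partial_rP\ge0$, $\partial_rU\ge0$ and $U\le r^2$.
\item[(d)] Off the floor, $\partial_tP\ge4\theta'(t)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:block}, tubes of the same level have disjoint ranges of $t$. Also $\phi_{I^+}=1$ on a
neighborhood of $\mathcal T_I$ whenever $I$ has level below $m$. All tubes lie in the set
$\{|t|<t_*/2,\ \|z\|\le2R_m\}$.

Define the \emph{level of a point} as the least level of a tube containing it, or $m+1$ if there is
none. Near a point of level $k\le m$, lying in the tube $\mathcal T_I$ of that level, the sum defining
$P$ telescopes:
\[
P=4\phi_I\,(t-o_I)+4(1-\phi_I)(t-o_{I^+}).
\]
By \eqref{eq:block}, on $\mathcal T_I$ we have $t-o_I\in[\lambda^{2k}/2,\,2\lambda^{2k}]$ and
$t-o_{I^+}\in[\lambda^{2k+2}/2,\,2\lambda^{2k+2}]$. In particular $o_I>o_{I^+}$. Near a point of level
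$m+1$ we have $P=4(\theta+D)\in[2D,6D]$. Thus at every point of level $k$,
\begin{equation}\label{eq:P}
2\lambda^{2k}\le P\le8D,\qquad\|\nabla^\nu P\|\le C\lambda^{k(2-\nu)}\quad(0\le\nu\le\ell+1).
\end{equation}
The constants do not depend on $d$, because $\chi(\|y\|)$ is a fixed smooth function of $\|y\|^2$.
This proves (a).

(b) We first locate the valley relative to a block $I=\{i,\dots,i'\}$ of level $k$. By
\eqref{eq:block} and \eqref{eq:eta},
\begin{align}
&t\in[t_i-\lambda^k/2,\,t_i]:&&q=p_i,\quad\eta\le\lambda^k/2;\label{eq:before}\\
&t\in[t_i,\,t_{i'}+2\lambda^{k-1}]:&&\eta\le2\lambda^{k-1},\quad
\|q-p_i\|+2\rho\le9\lambda^{k-1}<R_k.\label{eq:during}
\end{align}
We claim that a valley point of level $k$ satisfies $\lambda^{k-2}/10\le\rho\le\lambda^k/2$. Together
with \eqref{eq:P}, this gives (b). The upper bound follows from
\eqref{eq:before}--\eqref{eq:during} if $k\le m$, and from $\eta\le\lambda^{m+1}$ if $k=m+1$.

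The lower bound is trivial for $k=1$. For $k\ge2$ put $k'=k-1$. It suffices to show that a valley
point with $\eta\le\lambda^{k'-1}$ lies in a tube of level $k'$. Let $t$ belong to opening $j$ or to
closing $j$. If $k_j<k'$, then $j-1$ and $j$ lie in one block of level $k'$, and \eqref{eq:during}
applies. If $k_j\ge k'$, then by \eqref{eq:eta} the argument of $\eta_j$ is at most $\lambda^{k'-1}$.
In an opening, $j-1$ is the last gate of a block of level $k'$, and \eqref{eq:during} applies again.
In a closing, $j$ is the first gate of such a block, $t_j-t\le\lambda^{k'-1}$ and
$\|z-p_j\|\le2\rho<R_{k'}$. The claim follows.

(c) In the range \eqref{eq:before}, $\phi_I$ is a nonincreasing function of $r$. In the range
\eqref{eq:during}, it is locally independent of $z$ in the valley. For other $t$ it vanishes. Hence
$\partial_rP\ge0$. For $t\le0$ we have $q=0$, so $U$ is nondecreasing in $r$ and at most $r^2$. For
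$t\ge0$ the valley lies in $\{\|z\|<R_{m+1}\}$, where $U=0$.

(d) If $\partial_t\phi_I>0$, then $t_i-t\in[\lambda^k/4,\lambda^k/2]$ and
$\|z-p_i\|\le\lambda^k/50$. There $q=p_i$, and $\rho\ge\lambda^k/40$ by \eqref{eq:eta}. So the point
lies on the floor.
\end{proof}

\subsection{Smoothness and the PL condition}
\begin{lemma}\label{l:pl}
For every $u$ we have $\min\psi=0$, $\psi(0)=t_*/2$ and $\psi\le CD\|\nabla\psi\|^2$. Moreover,
$\|\nabla^\nu\psi\|\le C$ for $2\le\nu\le\ell+1$.
\end{lemma}

\begin{proof}
All terms of \eqref{eq:psi} are nonnegative, and they vanish at $(t_*,p_n)$. At the origin only
$\Lambda$ is nonzero.

The derivatives of $\Lambda$ and $U$ of orders $2,\dots,\ell+1$ are bounded. Off the valley, the
derivative bound thus follows from Lemma~\ref{l:geom}(a). In the valley, \eqref{eq:rho} shows that the
$\nu$-th derivative of $(z-q)/\rho$ is $O(\rho^{-\nu})$. Hence $\|\nabla^\nu\chi_*\|\le C\rho^{-\nu}$
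and $\|\nabla^\nu(r^2)\|\le C\rho^{2-\nu}$. By Lemma~\ref{l:geom}(b) and the product rule, the $\nu$-th
derivative of $\chi_*r^2+(1-\chi_*)P$ is $O(\rho^{2-\nu})$. This is bounded for $\nu\ge2$, since
$\rho\ge1/10$.

Let $\Gamma=\|\nabla\psi\|$. Differentiating \eqref{eq:psi} in $r$ and using
Lemma~\ref{l:geom}(b),(c), we get
\begin{equation}\label{eq:radial}
2\chi_*r+|\partial_r\chi_*|\,|P-r^2|\le\Gamma .
\end{equation}
This also holds off the valley, where the left side is zero. By \eqref{eq:rho},
$|\partial_t(r^2)|\le Cr$ and $|\partial_t\chi_*|\le C|\partial_r\chi_*|$. Differentiating
\eqref{eq:psi} in $t$ and using \eqref{eq:radial}, we therefore get
\begin{equation}\label{eq:time}
|\Lambda'(t)+(1-\chi_*)\partial_tP|\le C\Gamma .
\end{equation}
A point with $\|z\|\ge2R_{m+1}$ lies in no tube, and it can lie in the valley only if $q=0$. So all
terms of \eqref{eq:psi} are nondecreasing in $\|z\|$ there, and
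\begin{equation}\label{eq:far}
\Gamma\ge2\|z\|\qquad\text{if }\|z\|\ge2R_{m+1}.
\end{equation}

\emph{On the floor,} $\chi_*=1$. Then \eqref{eq:radial} and \eqref{eq:time} give
$r+|\Lambda'|\le C\Gamma$. Hence $\psi\le t_*\Lambda'^2/2+2r^2\le CD\Gamma^2$.

\emph{Off the floor,} we first show that $\Gamma\ge c$.
\begin{itemize}
\item If $t<-t_*$, then $\|z\|>\rho>\lambda^{m+1}/10>2R_{m+1}$, and \eqref{eq:far} applies.
\item If $\chi_*\ge1/4$, then \eqref{eq:radial} gives $\Gamma\ge1/20$.
\item If $\chi_*<1/4$ and $-t_*\le t\le2t_*$, then $\Lambda'\ge-2$, and $\partial_tP\ge4$ by
Lemma~\ref{l:geom}(d). The left side of \eqref{eq:time} is at least $1$.
\item If $t>2t_*$, then $\Lambda'>1$ and $\partial_tP\ge0$, and \eqref{eq:time} applies again.
\end{itemize}
It now suffices to bound each term of $\psi$ by $CD(1+\Gamma^2)$. We have
$\chi_*r^2+(1-\chi_*)P\le8D$. By \eqref{eq:far}, $U\le4R_{m+1}^2+\Gamma^2\le D+\Gamma^2$. If
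$|t|\le4t_*$, then $\Lambda\le CD$. If $|t|>4t_*$, then $\partial_tP=0$, and \eqref{eq:time} gives
$\Lambda=t_*\Lambda'^2/2\le CD\Gamma^2$.
\end{proof}

\subsection{The hard function is a chain}
\begin{lemma}\label{l:ischain}
The family \eqref{eq:psi} is a chain, and every point with $\psi(x)<t_*/8$ hits $n$.
\end{lemma}

\begin{proof}
Say that $(t,z)$ hits $j$ in either of two cases:
\begin{itemize}
\item $\|z-p_j\|\le w_j/2$;
\item $t$ lies in opening $j$, $t\ge t_{j-1}+1$, and $\|z-q(t)\|\le\eta(t)/2$.
\end{itemize}
The vector $p_j-w_ju_j$ is determined by $u_{<j}$. In opening $j$, so is $q(t)-\eta(t)u_j$. This gives
(H1).

Let $Z_j=[t_{j-1},t_{j-1}+1]\times\{\|z-p_{j-1}\|\le4\}$. These sets are disjoint, and for $j\ge2$
their points hit $j-1$. For $t\in[t_{j-1},t_{j-1}+1]$ we have $\|q-p_{j-1}\|\le3$ and $2\rho\le2/5$. So
this part of the valley lies in $Z_j$, whatever $u_j$ is.

Define $\psi_j$ by \eqref{eq:psi} with two changes. Drop from $P$ all blocks whose first gate is at
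least $j$, and replace $\chi_*$ by $0$ for $t>t_{j-1}+1$. Both $\psi-\Lambda-U$ and $\psi_j-\Lambda-U$
take values in $[0,8D]$, so $|\psi-\psi_j|\le Cn$. Off $Z_j$, the function $\psi_j$ is determined by
$u_{<j}$. On $Z_j$ neither change has any effect, so $\psi_j=\psi$. There the point has level $1$, so
$P\le C$, and $\rho\in[1/10,1/5]$. The vector $u_j$ enters only through $q$, with coefficient
$\eta\le1$. This gives (H3).

To finish (H2), suppose that $\psi(x)\ne\psi_j(x)$. One possibility is that $x$ lies in a tube with
first gate $i\ge j$. Then it hits $i$, because $2R_k\le w_i/2$. The other is that $x$ lies in the
valley with $t>t_{j-1}+1$, hence in opening $i$ or closing $i$ for some $i\ge j$.
\begin{itemize}
\item In closing $i$ it hits $i$, because $2\rho\le w_i/2$.
\item In opening $i$ with $t\ge t_{i-1}+1$ it hits $i$, because $\eta\ge1$ gives $2\rho\le\eta/2$.
\item Otherwise $i>j$ and $x\in Z_i$, so it hits $i-1\ge j$.
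\end{itemize}

Finally, $\psi(x)<t_*/8$ forces $t>t_*/2$. There $P\ge2D$, so $x$ lies in the valley. As $t$ is in
opening $n$ and $t\ge t_{n-1}+1$, the point hits $n$.
\end{proof}

\subsection{Rescaling}
We prove that the bound of Theorem~\ref{th:lower} holds for reaching accuracy $c\eps$ when
$F_0\ge\eps$. Replacing $\eps$ by $\eps/c$ then gives the theorem, because by \eqref{eq:doubling} this
changes $\De$ and $\ke$ only by constant factors. Put $a=\sqrt{\mu\eps}$ and $h=h_\eps$. By
\eqref{eq:scales},
\begin{equation}\label{eq:fit}
\De/h^2\le L,\qquad\De/h^\beta\le L_\beta .
\end{equation}
We use the following observation for $\beta>2$. If the derivatives of orders $\ell$ and $\ell+1$ of a
function are bounded by $C$, then its Taylor remainder at distance $s$ is at most
$C\min\{s^\ell,s^{\ell+1}\}\le Cs^\beta$. For $\beta=2$, Assumption~\ref{a:smooth} only requires an
$L$-Lipschitz gradient.

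\emph{Large $\eps/\De$.} Let $f(x)=c_1\De\,\psi(x/h)$, with $\psi$ from \eqref{eq:psi}. For a small
constant $c_1\le1$, Lemma~\ref{l:pl} and \eqref{eq:fit} give Assumption~\ref{a:smooth}. Moreover
$f^*=0$ and
\[
\|\nabla f(x)\|^2=c_1^2a^2\|\nabla\psi(x/h)\|^2\ge\frac{c_1\eps}{CD\De}\,\mu f(x).
\]
So Assumption~\ref{a:pl} holds if $D\le c_2\eps/\De$, for a small constant $c_2\le1$. Suppose that
$\eps/\De\ge\lambda^4/c_2$, and take the largest $m\ge1$ with $D\le c_2\eps/\De$. Then
$n\asymp D\asymp\ke$. By Lemma~\ref{l:ischain}, $f(x)\le c\eps$ implies that $x/h$ hits $n$.

Apply Lemma~\ref{l:chain}(a) with level $\Delta/\De\le1$, and Lemma~\ref{l:chain}(b) with standard
deviation $\sigma/(c_1\De)$. After multiplication by $c_1\De$, both noises satisfy
Assumption~\ref{a:noise}. The average of the two lower bounds is the required bound.

\emph{Bounded $\eps/\De$.} If $\eps/\De<\lambda^4/c_2$, then $\ke\le C$. Following
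\cite{Loginov,Zhang}, we take
\[
f(x)=\mu\|x\|^2-c_3a\ip{v}{x}\,\chi(\|x\|/h),\qquad v=(0,u_1).
\]
The second term has Hessian of norm at most $Cc_3a/h=Cc_3\mu\eps/\De$, which is at most $\mu$ for small
$c_3$. So $\mu I\preceq\nabla^2f\preceq3\mu I$. Since $\kappa\ge3$, this and \eqref{eq:fit} give
Assumption~\ref{a:smooth} and the PL inequality.

For small $c_3$, the point $x^*=c_3av/(2\mu)$ has norm less than $h$, so it is the minimizer. Also
$f(0)-f^*=c_3^2\eps/4\le F_0$. Say that $x$ hits $1$ if $\|x-x^*\|\le\|x^*\|/2$. By strong convexity,
all other points have error at least $c_3^2\eps/32$. The family $f/\De$ is a chain with $n=1$,
$Z_1=\R^d$ and $\psi_1=f/\De$. Lemma~\ref{l:chain}, with noise levels $\Delta/\De$ and $\sigma/\De$,
completes the proof. \qed

\section{Proof of Theorem~\ref{th:floor}}\label{ap:floor}

\subsection{Upper bound}
For the accuracy in part (a) we have $\De=c_0^{-2}\Delta\sqrt{d/k}$. Hence $\Delta\le c_0^2\De$, and
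every stage uses subspaces of dimension at most $k$. By \eqref{eq:doubling},
$\Phi(\Delta)\le\eps\le c_0^{-4}\Phi(\Delta\sqrt{d/k})$. If $\eps\ge F_0$, the output $0$ is accurate
enough. Otherwise Theorem~\ref{th:upper} bounds the error. As shown in Appendix~\ref{ap:upper}, each
stage makes at most $C5^kd\kappa$ calls. This proves (a).

For the upper bound in (b), take $k=\lfloor\frac12\log_5T\rfloor$. We may assume $T_0\ge5$, so that
$1\le k\le d$, $k\asymp\log T$ and $5^kT_0\le T$.

\subsection{Lower bound}
Let $\nu=\Delta\sqrt{d/\log T}$ and $\eps=\Phi(c_1\nu)$, with a small constant $c_1$. Then
$\De=c_1\nu$, and $c_1^2\Phi(\nu)\le\eps\le c_1F_0$ by \eqref{eq:doubling}. We have
$\log T\le cd$ and $T\ge T_0^2\ge\kappa^2$. If $c$ is small enough, these give $\Delta\le\De$ and
$d\ge C\log(2\ke)$. So Theorem~\ref{th:lower} applies. Writing $c'$ for its constant,
\[
T^*(\eps)\ge c'\exp\big(c'd\Delta^2/\De^2\big)=c'\,T^{c'/c_1^2}>T
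\]
when $c_1$ is small. Hence every method with $T$ calls has, on some instance, error above $\eps$ with
probability more than $1/4$. Therefore $\mathcal E(T)\ge\eps/4\ge c_1^2\Phi(\nu)/4$. \qed

\end{document}
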